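# An Exact Winner's-Curse Correction for the Benefits of Personalizing Interventions

Claude

*Autonomous unpublished manuscript*

**The simplest estimate of what personalization is worth picks the best personalized policy and the best single intervention from one dataset and subtracts their estimated outcomes. Both terms suffer from the winner's curse. We determine how far the two curses can fail to cancel when interventions are tailored to prespecified subgroups. For any number of interventions we find the exact range of the bias, which includes negative values. Given enough subgroups on a common noise scale, we also find the exact worst-case distribution of the error. It arises when each rival of the best intervention ties with it except in one subgroup, a different subgroup for each rival. This yields a test with exact finite-sample size that needs neither data splitting nor a unique best intervention.**

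A clinic or a school that has tried several interventions must decide whether to offer one of them to everybody or to match interventions to people. Li and Brunskill (1) frame this decision through the *personalization effect*: the expected outcome of the best personalized policy, minus that of the best single intervention. Their K-fold Personalization Test (KPT) estimates it by repeatedly learning on one part of the data and evaluating on another.

Splitting is needed because an option chosen for looking best tends to be overrated by the data that chose it (2). The *plug-in* estimate, which learns and evaluates on all the data, commits this error twice, with opposite signs. Li and Brunskill set it aside, observing that the net effect is unclear and that they expect it to be upward. We ask how much of the first curse the second is guaranteed to cancel. An exact answer makes the plug-in estimate usable, because its worst-case error can then be subtracted.

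For two interventions, Gail and Simon (3) solved a problem of this kind. Their test for qualitative interaction is most easily fooled when one subgroup decisively favors one intervention and all other subgroups are indifferent. With three or more interventions, we show that calibrating at this configuration gives an invalid test. The standard safe alternative tests each candidate intervention separately (4, 5), and it is conservative. Here we identify the worst case and so obtain the smallest valid critical value.

## Method

Individuals fall into $d\ge2$ subgroups with known proportions $p(x)>0$. There are $J\ge2$ interventions, with mean outcomes $r(x,a)$, and a policy may assign any intervention to any subgroup. If $\bar Y_{xa}$ is the observed mean outcome, the personalization effect and its plug-in estimate are

$$\psi=\sum_x p(x)\max_a r(x,a)-\max_a\sum_x p(x)r(x,a),$$

$$\hat\psi=\sum_x p(x)\max_a \bar Y_{xa}-\max_a\sum_x p(x)\bar Y_{xa}.$$

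The null hypothesis $\psi=0$ says that some intervention is best, possibly with ties, in every subgroup. It does not depend on the weights, so a test may put all subgroups on the same noise scale. In a trial with $n_x$ participants per intervention in subgroup $x$ and pooled standard deviation $\hat\sigma$, we use

$$T=\frac1{\hat\sigma}\Big(\sum_x\sqrt{n_x}\,\max_a\bar Y_{xa}-\max_a\sum_x\sqrt{n_x}\,\bar Y_{xa}\Big).\tag{1}$$

Let $R_j=\max(\epsilon_1,\dots,\epsilon_j)-\epsilon_1$, where the $\epsilon_i$ are independent copies of the noise. This is the apparent regret of one intervention among $j$ equally good ones. For $d\ge J-1$, define the sum of independent terms

$$L=\underbrace{R_{J-1}+\dots+R_{J-1}}_{J-1\text{ copies}}+\underbrace{R_J+\dots+R_J}_{d-J+1\text{ copies}}.\tag{2}$$

The *calibrated plug-in test* rejects when $T$ exceeds the upper $\alpha$ quantile of $L$, studentized to account for $\hat\sigma$. The quantile depends only on the trial design.

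## Results

### Properties of the Plug-in Estimate

**The worst case.** Suppose the noise has the same positive log-concave density everywhere and $d\ge J-1$. We prove that the largest possible probability of overestimating the effect by more than $c$ is exactly $P(L>c)$, for every $c$ (Theorem 1). Table 1 shows the configuration that approaches this value. Each rival is ruled out as a single intervention, so the second curse disappears. Each subgroup loses at most one contender, so most of the first curse remains.

**Table 1. The least favorable mean outcomes for four interventions and five subgroups, as $u\to\infty$.**

| Subgroup | Intervention 1 | Intervention 2 | Intervention 3 | Intervention 4 |
|---|---|---|---|---|
| 1 | 0 | $-u$ | 0 | 0 |
| 2 | 0 | 0 | $-u$ | 0 |
| 3 | 0 | 0 | 0 | $-u$ |
| 4 | 0 | 0 | 0 | 0 |
| 5 | 0 | 0 | 0 | 0 |

The difficulty is that the estimate is neither monotone nor convex in the data. Making a rival worse can lower either of its two terms. The proof first moves each rival's whole disadvantage into a subgroup of its own. It then enlarges all the disadvantages at the same speed, and an inequality for random matchings shows that this can only make large estimates more likely.

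It follows that the test has size exactly $\alpha$ for Gaussian outcomes, at every sample size, and comes with a lower confidence bound for $\psi$. For binary outcomes a version of it has asymptotic level $\alpha$, uniformly over ties and near-ties.

**The bias.** We determine the range of the bias for all $d$ and $J$, with noise that may differ across subgroups. In the Gaussian case, let $\sigma_x$ be the standard deviation of $p(x)\bar Y_{xa}$ and let $m_j$ be the expected maximum of $j$ standard normal variables. Then

$$-m_J\Big(\sum_x\sigma_x^2\Big)^{1/2}\ \le\ E\hat\psi-\psi\ \le\ \max_{k_1+\dots+k_d=J-1}\ \sum_x\sigma_x\,m_{J-k_x},\tag{3}$$

where the $k_x$ are nonnegative integers. Neither bound can be improved.

The upper bound answers our question. The largest possible first curse is the sum of the $d(J-1)$ increments $\sigma_x(m_{j+1}-m_j)$. Subtracting the estimated best single intervention lowers this worst case by exactly the $J-1$ smallest increments.

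The lower bound shows that the bias need not be upward. It is approached when the interventions tie on average but every subgroup has a clear winner, a situation that (1) singles out as scientifically important.

### Calibration in Two Examples

Table 2 compares three critical values in the smallest design with more than two interventions. The direct analogue of the Gail–Simon calibration doubles the nominal error rate. Testing each candidate separately uses less than half of it.

**Table 2. Nominal 5% tests with two subgroups, three interventions and known variance.** Values are rounded. Here $P(L>c)=\Phi(-c/\sqrt2)+\Phi(c/2)\Phi(-c/2)$ for $c\ge0$, where $\Phi$ is the standard normal distribution function.

| Calibration | Reference variable | Critical value | Worst-case Type I error |
|---|---|---|---|
| One decisive subgroup | $R_3$ | 2.71 | 11% |
| Calibrated plug-in test | $R_2+R_2$ | 3.41 | 5% |
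| Each candidate separately | $R_3+R_3$ | 4.2 | 2% |

The simulations in (1) use 20 equally likely subgroups, two interventions, 3000 participants and noise of standard deviation 0.2. In the balanced version of that design, Equation 3 gives a bias range of $-0.0029$ to $0.0124$.

### Comparison with Data Splitting

The Type I error result for the KPT concerns a fixed population and a growing sample. It does not hold uniformly over populations. We give null populations with two subgroups and two interventions on which the KPT with $S$ splits rejects with limiting probability at least $S/(S+1)$ (Proposition 3). This is 99% for the $S=100$ used in (1). As in Table 1, the rival is nearly tied everywhere except in one subgroup. The calibrated plug-in test keeps its level on these populations in any trial that is balanced within subgroups.

### Discussion

For prespecified subgroups, the two winner's curses can be accounted for exactly. Every observation can then be used for both learning and evaluation, and the conclusion does not depend on a random partition.

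The guarantee has costs. It requires the same noise distribution for all interventions within a subgroup, and it does not cover the flexible policy classes that the KPT accepts. The correction grows linearly in $d$, whereas the standard error grows like $\sqrt d$. With many well-separated subgroups, a splitting method or a data-dependent critical value (6) may therefore be more powerful. Our correction is optimal among constant corrections.

One case is not fully resolved. For $J\ge3$ with either $d<J-1$ or unequal noise scales, we determine the worst case of every increasing convex function of the error. With Gaussian noise we also determine the worst-case tail probability up to a factor tending to one at small levels. We do not prove the exact tail at every level in that case.

---

# Supplementary Materials

## 1 Notations and objective

We call interventions *arms*. For a matrix $z\in\mathbb R^{d\times J}$, let $U_a(z)=\sum_x z_{xa}$ and

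$$\Psi(z)=\sum_x\max_a z_{xa}-\max_aU_a(z)=\min_a\sum_x\big(\max_b z_{xb}-z_{xa}\big).\tag{S1}$$

The function $\Psi$ is unchanged by permuting arms, permuting subgroups, or adding a constant to all entries of one subgroup. It vanishes exactly when some arm is best in every subgroup. It also satisfies $|\Psi(z)-\Psi(z')|\le2\sum_{x,a}|z_{xa}-z'_{xa}|$.

We observe $Z=\mu+\epsilon$, and we seek the worst case over $\mu$ of the error $\Psi(Z)-\Psi(\mu)$. Taking $Z_{xa}=p(x)\bar Y_{xa}$ makes this error equal to $\hat\psi-\psi$. We write $\hat a$ for the arm maximizing $U_a(Z)$ and $\hat\pi(x)$ for the arm maximizing $Z_{xa}$. Under our assumptions both are almost surely unique. We write $X\preceq X'$ if $P(X>c)\le P(X'>c)$ for all $c$.

Arms $2,\dots,J$ are *rivals*. A *deficit matrix* is a matrix $t\ge0$ with $t_{x1}=0$ for all $x$, so that $\Psi(-t)=0$. The total deficit of rival $b$ is $s_b=\sum_x t_{xb}$.

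A *placement* $\varphi$ assigns a subgroup to each rival. It defines a deficit matrix with the same totals,

$$t^\varphi_{xb}=s_b\,\mathbf 1\{\varphi(b)=x\}.$$

Draw the $\varphi(b)$ independently with $P(\varphi(b)=x)=t_{xb}/s_b$, and arbitrarily if $s_b=0$. The average of $t^\varphi$ is then $t$. Hence

$$t\text{ is a convex combination of the matrices }t^\varphi.\tag{S2}$$

An *allocation* is a vector $k$ of $d$ nonnegative integers with sum $J-1$. A placement has the allocation $k_x=|\varphi^{-1}(x)|$. Define

$$L_k=\sum_x\Big(\max_{a\le J-k_x}\epsilon_{xa}-\epsilon_{x1}\Big).$$

The variable $L$ of Equation 2 corresponds to $k=(1,\dots,1,0,\dots,0)$.

## 2 Related Work

The closest result is that of Gail and Simon (3). For two arms, they found the least favorable configuration of the likelihood ratio test, in which one subgroup has an infinite effect and the rest have none. A range test (7) and exact versions with estimated variance (8) followed. For $J=2$ our statistic is an absolute-value analogue of theirs, and we recover their configuration. To our knowledge, the least favorable configuration for three or more arms and the exact range of the bias have not been obtained before. We do not determine the worst case of the multi-arm likelihood ratio statistic.

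With any number of arms, the intersection–union principle (4) gives a valid test by rejecting each candidate arm with a reality check (5). In our setting this compares $\Psi(Z)$ with

$$\sum_x\big(\max_{a\le J}\epsilon_{xa}-\epsilon_{x1}\big).$$

This variable is at least $L$ and has a strictly larger tail at every $c\ge0$. It gives no credit for the second winner's curse. Theorem 1 determines exactly how much credit is available.

Splitting methods (1, 9) accommodate much richer covariates and have asymptotic guarantees. Recent work treats policy improvement in adaptive experiments (10) and cross-fitted statistics in nonregular problems (11, 12). Inference on winners (13) targets the value of the selected option, whereas $\psi$ is a difference of two population maxima. Least favorable configurations for selection with covariates are derived in (14), for the different criterion of correct selection.

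Our proofs use Prékopa's theorem (15): if $\epsilon$ has a log-concave density and $K$ is convex, then $t\mapsto P(\epsilon-t\in K)$ is log-concave. Combining such concavity with symmetry to compare location parameters is classical (16). So is comparing arrangements of observed values through monotone likelihood ratios (17).

## 3 The Calibrated Plug-in Test Has Exact Type-I Error

**Assumption 1 (Log-concave noise).** The $\epsilon_{xa}$ are independent with mean zero. Within subgroup $x$ they share a density $f_x$ that is positive and log-concave on $\mathbb R$.

**Assumption 2 (Common scale and enough subgroups).** $f_1=\dots=f_d=f$, and $d\ge J-1$.

Assumption 1 holds in a trial balanced within subgroups whenever the individual errors are i.i.d. with such a density, because convolution preserves log-concavity. It implies that

$$z\mapsto f_x(z+s)/f_x(z)\quad\text{is nonincreasing for every }s\ge0.\tag{S3}$$

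For Gaussian outcomes, the rescaling in Equation 1 enforces the first part of Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, for every real $c$,*

$$\sup_\mu P\big(\Psi(Z)-\Psi(\mu)>c\big)=\sup_{\mu:\,\Psi(\mu)=0}P\big(\Psi(Z)>c\big)=P(L>c).$$

*Proof.* Fix $\mu$ and an injective placement $\varphi_0$. Lemmas 1, 2 and 4 below give, in that order, a deficit matrix $t$ with

$$\Psi(Z)-\Psi(\mu)\ \preceq\ \Psi(\epsilon-t)\ \preceq\ \Psi(\epsilon-t^{\varphi_0})\ \preceq\ L.$$

For the reverse inequality, take the null means $\mu_{x1}=0$ and $\mu_{xb}=-u\mathbf 1\{\varphi_0(b)=x\}$. By Lemma 4, $P(\Psi(Z)>c)\to P(L>c)$ as $u\to\infty$. ∎

In the next two corollaries, $d\ge J-1$, $0<\alpha<1/2$, and $L$ is built from standard normal noise. Its law is continuous on $(0,\infty)$, and $P(L=0)=(J-1)^{-(J-1)}J^{-(d-J+1)}\le1/2$. The quantiles below therefore exist and are positive.

**Corollary 1 (Gaussian outcomes).** *Suppose outcomes are independent $N(r(x,a),\sigma^2)$, with $n_x$ observations per arm in subgroup $x$. Let $\hat\sigma^2$ be the pooled variance, with $\nu=J\sum_x(n_x-1)\ge1$ degrees of freedom. Choose $q$ so that $P(L>q\sqrt{\chi^2_\nu/\nu})=\alpha$, where $\chi_\nu^2$ is independent of $L$.*

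*Then the supremum of $P(T>q)$ over the null is $\alpha$. Moreover, with $\kappa=\min_x p(x)/\sqrt{n_x}$,*

$$P\big(\psi\ge\kappa\hat\sigma(T-q)\big)\ge1-\alpha\quad\text{for all }r.$$

*If $p(x)/\sqrt{n_x}$ is constant, this lower bound equals $\hat\psi-\kappa\hat\sigma q$ and its infimum coverage is exactly $1-\alpha$.*

*Proof.* Put $Z_{xa}=\sqrt{n_x}\bar Y_{xa}/\sigma$, so that $T=\sigma\Psi(Z)/\hat\sigma$. Since $\hat\sigma$ is independent of $Z$, we can apply Theorem 1 conditionally on it. This gives

$$P\big(\Psi(Z)-\Psi(\mu)>q\hat\sigma/\sigma\big)\le\alpha.$$

The null sequence in the proof of Theorem 1 does not depend on $c$, so by bounded convergence it gives equality in the limit. Finally, the second form of (S1) shows that $\psi\ge\kappa\sigma\Psi(\mu)$, with equality when $p(x)/\sqrt{n_x}$ is constant. ∎

**Corollary 2 (Binary outcomes).** *In the same design, suppose outcomes are independent and binary, with $r(x,a)\in[\gamma,1-\gamma]$ for a fixed $\gamma>0$. Put $Z_{xa}=2\sqrt{n_x}\arcsin\sqrt{\bar Y_{xa}}$ and let $P(L>q)=\alpha$. For fixed $d$ and $J$,*

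$$\limsup_{\min_x n_x\to\infty}\ \sup_{r:\,\psi=0}P\big(\Psi(Z)>q\big)\le\alpha.$$

*Proof.* Take any sequence of null distributions and set $\mu_{xa}=2\sqrt{n_x}\arcsin\sqrt{r(x,a)}$. The transformation is increasing within each subgroup, so $\Psi(\mu)=0$. By the central limit theorem and the delta method, $Z-\mu$ converges in law to a standard normal matrix $\epsilon$. Choose a coupling in which the convergence is almost sure. The Lipschitz property gives $\Psi(Z)-\Psi(\mu+\epsilon)\to0$. By Theorem 1, the limiting rejection probability is at most $P(L>q-\delta)$ for every $\delta>0$. Let $\delta\to0$. ∎

**Lemma 1 (The worst case is a null).** *Under Assumption 1, for every $\mu$ there is a deficit matrix $t$ with $\Psi(Z)-\Psi(\mu)\preceq\Psi(\epsilon-t)$.*

*Proof.* Relabel the arms so that arm 1 maximizes $U_a(\mu)$. This does not change the law of $\epsilon$. Form $\mu'$ by raising each $\mu_{x1}$ to $\max_a\mu_{xa}$ and leaving the other entries alone.

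Passing from $\mu+\epsilon$ to $\mu'+\epsilon$ lowers no subgroup maximum. It raises $U_1$ by exactly $\Psi(\mu)$ and leaves the other totals unchanged. Hence

$$\Psi(\mu'+\epsilon)\ge\Psi(\mu+\epsilon)-\Psi(\mu).$$

The left side equals $\Psi(\epsilon-t)$ for $t_{xa}=\mu'_{x1}-\mu'_{xa}$. ∎

For a fixed $c$ and $Z=\epsilon-t$, define

$$P_a(t)=P\big(\hat a=a,\ \Psi(Z)\le c\big).$$

**Lemma 2 (One subgroup per rival).** *Under Assumptions 1 and 2, $\Psi(\epsilon-t)\preceq\Psi(\epsilon-t^{\varphi_0})$ for every deficit matrix $t$ and every injective placement $\varphi_0$.*

*Proof.* Fix $c$ and $a$. Up to a null set, the event defining $P_a$ says that $Z$ lies in

$$K_a=\Big\{z:\ U_a(z)\ge U_b(z)\text{ for all }b,\quad\sum_x\max_b z_{xb}-U_a(z)\le c\Big\}.$$

This set is convex, so $P_a$ is log-concave by Prékopa's theorem. By (S2),

$$P_a(t)\ge\min_\varphi P_a(t^\varphi).$$

If $\varphi$ is not injective, it uses at most $J-2<d$ subgroups. We can then move a rival from a shared subgroup to an unused one, and by Lemma 3 this does not increase $P_a$. Repeating the move produces an injective placement. All injective placements give the same value of $P_a$, because they differ by a permutation of identically distributed subgroups.

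Thus $P_a(t)\ge P_a(t^{\varphi_0})$ for every $a$, with the same $\varphi_0$. Summing over $a$ gives $P(\Psi(\epsilon-t)\le c)\ge P(\Psi(\epsilon-t^{\varphi_0})\le c)$. ∎

**Lemma 3 (Separating deficits).** *Suppose Assumptions 1 and 2 hold. Let $t$ be a deficit matrix that vanishes on subgroup $y$. Obtain $t'$ by exchanging $t_{xb}$ and $t_{yb}$, for one rival $b$ and one subgroup $x\ne y$. Then $P_a(t')\le P_a(t)$ for every $a$ and $c$.*

*Proof.* For each arm $i$, let $l_i<h_i$ be the two values $Z_{xi},Z_{yi}$ in increasing order. Condition on all these pairs and on all entries outside subgroups $x$ and $y$. The conditioning variables have the same law under $t$ and $t'$. They determine every total $U_i(Z)$, and hence $\hat a$.

Let $B_i$ indicate that $h_i$ lies in subgroup $y$. The $B_i$ are conditionally independent. Under $t$, the odds of $B_i=1$ are

$$\frac{f(l_i+t_{xi})\,f(h_i)}{f(h_i+t_{xi})\,f(l_i)}\ge1$$

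by (S3). So the conditional probability of $B_i=1$ is $(1+\beta_i)/2$ with $\beta_i\ge0$. Under $t'$, the only change is that $\beta_b$ becomes $-\beta_b$.

The event $\Psi(Z)\le c$ has the form $\max_iZ_{xi}+\max_iZ_{yi}\le v$, where $v$ is fixed by the conditioning. Let $j$ be the arm with the largest $h_j$. The subgroup containing $h_j$ has maximum $h_j$. The other subgroup contains $l_i$ when $B_i=B_j$, and $h_i$ otherwise.

If some $l_i>v-h_j$, the event is impossible under both laws. Otherwise it occurs exactly when the $B_i$ all agree on

$$I=\{j\}\cup\{i:h_i>v-h_j\}.$$

The conditional probability of this agreement is

$$\prod_{i\in I}\frac{1+\beta_i}2+\prod_{i\in I}\frac{1-\beta_i}2=2^{1-|I|}\sum_{\substack{I'\subseteq I\\|I'|\text{ even}}}\ \prod_{i\in I'}\beta_i.$$

Every term is nonnegative under $t$, so changing the sign of $\beta_b$ cannot increase the sum. Multiply by $\mathbf 1\{\hat a=a\}$ and average over the conditioning variables. ∎

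**Lemma 4 (Enlarging all deficits together).** *Suppose Assumption 1 holds. Fix a placement $\varphi$ with allocation $k$, and numbers $s_b\ge0$. For $u\ge0$, let $t(u)$ be the deficit matrix with $t_{xb}(u)=(s_b+u)\mathbf 1\{\varphi(b)=x\}$, and let $X_u=\Psi(\epsilon-t(u))$.*

*Then $X_u$ is stochastically nondecreasing in $u$. Almost surely it equals, for all large $u$, a fixed variable distributed as $L_k$. In particular $X_0\preceq L_k$.*

*Proof.* The path $u\mapsto X_u$ is Lipschitz and piecewise linear. Fix $u$ and put $Z=\epsilon-t(u)$. The total of every rival falls at rate one, and the total of arm 1 is constant. The maximum in subgroup $x$ falls at rate one if it is attained by a rival placed there, and is constant otherwise. Almost surely, therefore,

$$\frac{dX_u}{du}=1-M,\qquad M=\mathbf 1\{\hat a=1\}+\sum_{b\ge2}\mathbf 1\{\hat\pi(\varphi(b))=b\}.$$

List the $J$ columns of $Z$ in decreasing order of their totals, as $z^1,\dots,z^J\in\mathbb R^d$. Let $\tau(a)$ be the position of arm $a$ in this list. The list alone determines $X_u$, since $\Psi$ is symmetric in the arms.

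Given the list, the probability of the permutation $\tau$ is proportional to $\prod_{a,x}f_x(z^{\tau(a)}_x+t_{xa}(u))$. Divide by $\prod_{j,x}f_x(z^j_x)$, which does not depend on $\tau$. The probability is then proportional to $\prod_aW_{a,\tau(a)}$, where

$$W_{1j}=1,\qquad W_{bj}=\frac{f_x(z^j_x+s_b+u)}{f_x(z^j_x)}\quad\text{with }x=\varphi(b).$$

By (S3), row $b$ of $W$ is minimized at the position $j_b$ of the column that is largest in subgroup $\varphi(b)$. Row 1 is constant, so it is minimized at $j_1=1$. With these choices,

$$M=\sum_a\mathbf 1\{\tau(a)=j_a\}.$$

Lemma 5 gives $E[M\mid z^1,\dots,z^J]\le1$.

Let $g$ be bounded, smooth and nondecreasing, with bounded derivative. Since $g'(X_u)\ge0$ is a function of the list, $E[g'(X_u)(1-M)]\ge0$. Integrating over $u$ and using Fubini's theorem shows that $Eg(X_u)$ is nondecreasing. This is the stochastic monotonicity.

For large $u$, arm 1 has the largest total, and no rival is best in the subgroup where it is placed. Then

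$$X_u=\sum_x\Big(\max_{a\notin\varphi^{-1}(x)}\epsilon_{xa}-\epsilon_{x1}\Big),$$

which has the law of $L_k$. ∎

### 3.1 The exact range of the bias

This subsection does not use Assumption 2.

**Theorem 2.** *Under Assumption 1, for every nondecreasing convex $g:\mathbb R\to\mathbb R$,*

$$\sup_\mu E\,g\big(\Psi(Z)-\Psi(\mu)\big)=\max_kE\,g(L_k).$$

*Proof.* By Lemma 1 it suffices to bound $Eg(\Psi(\epsilon-t))$. Among deficit matrices with given totals $s_b$, the term $\max_aU_a(\epsilon-t)$ is constant. On that set $t\mapsto g(\Psi(\epsilon-t))$ is therefore convex. By (S2) and Lemma 4,

$$Eg\big(\Psi(\epsilon-t)\big)\le\max_\varphi Eg\big(\Psi(\epsilon-t^\varphi)\big)\le\max_kEg(L_k).$$

Conversely, every allocation comes from a placement. The variables $X_u$ of Lemma 4 are errors under null means, and $g(X_u)\ge g(0)$. Fatou's lemma gives $\liminf_{u\to\infty}Eg(X_u)\ge Eg(L_k)$. ∎

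Underestimation is simpler. For a policy $\pi$, let

$$D_\pi=\max_aU_a(\epsilon)-\sum_x\epsilon_{x,\pi(x)}.$$

**Proposition 1.** *Under Assumption 1, for every $c\ge0$,*

$$\sup_\mu P\big(\Psi(\mu)-\Psi(Z)>c\big)=\max_{\pi\text{ nonconstant}}P(D_\pi>c).$$

*Moreover, $\inf_\mu\{E\Psi(Z)-\Psi(\mu)\}=-E\max_aU_a(\epsilon)$.*

*Proof.* Let $\pi$ be an optimal policy for $\mu$. We have $\max_aZ_{xa}\ge Z_{x,\pi(x)}$ and $\max_aU_a(Z)\le\max_aU_a(\mu)+\max_aU_a(\epsilon)$. Hence $\Psi(\mu)-\Psi(Z)\le D_\pi$, and $ED_\pi=E\max_aU_a(\epsilon)$. If $\pi$ is constant, then $\Psi(\mu)=0$ and underestimation is impossible. This proves both bounds.

For sharpness, fix a nonconstant $\pi$, and let $d_a<d$ be the number of subgroups it assigns to arm $a$. Set $\mu_{xa}=0$ if $a=\pi(x)$, and $\mu_{xa}=-u/(d-d_a)$ otherwise. Every arm has total $-u$. For large $u$ we have $\hat\pi=\pi$, and so $\Psi(\mu)-\Psi(Z)=D_\pi$. The error is bounded in absolute value by $2\sum|\epsilon_{xa}|$, so both the probabilities and the expectations converge. ∎

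Theorem 2 with $g(z)=z$ and Proposition 1 together prove Equation 3 and its sharpness. The increments $m_{j+1}-m_j=\int\Phi(z)^j(1-\Phi(z))\,dz$ decrease in $j$. An allocation removes the last $k_x$ increments from subgroup $x$, so the best allocation removes the $J-1$ smallest of the numbers $\sigma_x(m_{j+1}-m_j)$.

### 3.2 Tail probabilities in other Gaussian designs

**Proposition 2.** *Let the $\epsilon_{xa}$ be independent $N(0,\sigma_x^2)$, with arbitrary $\sigma_x>0$ and $d\ge2$. Put $V=\sum_x\sigma_x^2$, $\eta=1/(10d)$,*

$$B(c)=\sup_\mu P\big(\Psi(Z)-\Psi(\mu)>c\big),\qquad B_0(c)=\max_kP(L_k>c).$$

*If $J=2$, then $B=B_0$. If $J\ge3$, then for $c>0$,*

$$B_0(c)\le B(c)\le B_0(c)+J^d\,\Phi\Big(-\frac{(1+\eta)c}{\sqrt{2V}}\Big),$$

*and $B(c)/B_0(c)\to1$ as $c\to\infty$.*

*Proof.* Lemma 4 gives $B\ge B_0$. For the upper bounds, Lemma 1 lets us take $Z=\epsilon-t$.

*Two arms.* Put $G_x=Z_{x1}-Z_{x2}$. Then $\Psi(Z)=\min(\sum_xG_x^+,\sum_xG_x^-)$, which cannot decrease when any $|G_x|$ increases with its sign fixed.

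The density of $G_x$ is the sum of a symmetric part, proportional to $\exp\{-(|z|+t_{x2})^2/(4\sigma_x^2)\}$, and a remainder supported on $z>0$. Under the normalized symmetric part, $|G_x|$ is stochastically smaller than it is with zero deficit, because the likelihood ratio decreases in $|z|$. Move the remainder to $+\infty$. This bounds $\Psi(Z)$ stochastically by a mixture of configurations in which each deficit is zero or infinite.

A configuration with an infinite deficit is bounded by some $L_k$ directly. The configuration with no deficits is bounded by Lemma 4. Hence $B\le B_0$.

*Three or more arms.* Suppose first that each rival $b$ has a subgroup $\varphi(b)$ with deficit at least $\eta c$. We have

$$\Psi(Z)\le\max_\pi\sum_x(Z_{x,\pi(x)}-Z_{x1}).$$

The maximum over policies with $\pi(\varphi(b))\ne b$ for every rival $b$ is at most a variable distributed as $L_k$. For any other policy, the sum is Gaussian with mean at most $-\eta c$ and variance at most $2V$. A union bound gives the claim.

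Otherwise some rival has $s_b<d\eta c=c/10$. Since $\max_aU_a\ge(U_1+U_b)/2$,

$$\Psi(Z)\le\max_\pi\sum_x\Big(Z_{x,\pi(x)}-\frac{Z_{x1}+Z_{xb}}2\Big).$$

Each sum has mean at most $c/20$ and variance at most $3V/2$. A union bound again suffices, because $0.95/\sqrt{3/2}>1.05/\sqrt2\ge(1+\eta)/\sqrt2$.

Finally, for $k=(J-2,1,0,\dots,0)$ we have $L_k\ge\sum_x(\epsilon_{x2}-\epsilon_{x1})$. Hence $B_0(c)\ge\Phi(-c/\sqrt{2V})$, and the additional term is $o(B_0(c))$. ∎

### 3.3 A technical lemma

In a uniformly random matching of agents to items, one agent on average receives its least preferred item. The following lemma says that weighting the matching by the agents' preferences cannot increase this number.

**Lemma 5.** *Let $W$ be a positive $J\times J$ matrix, and let $j_a$ be a position of a smallest entry of row $a$. The $j_a$ need not be distinct. Draw a permutation $\tau$ with probability proportional to $\prod_aW_{a,\tau(a)}$. Then*

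$$\sum_aP(\tau(a)=j_a)\le1.$$

*Proof.* Rescaling a row does not change the law of $\tau$. We may therefore write $W_{aj}=1+H_{aj}$, with $H\ge0$ and $H_{a,j_a}=0$. Expanding the product gives

$$\prod_aW_{a,\tau(a)}=\sum_{I\subseteq\{1,\dots,J\}}\ \prod_{a\in I}H_{a,\tau(a)}.$$

So $\tau$ can be drawn in two stages. First choose a set $I$ and an injection $\iota:I\to\{1,\dots,J\}$, with probability proportional to $(J-|I|)!\prod_{a\in I}H_{a,\iota(a)}$. Then extend $\iota$ to a permutation uniformly at random.

Any first-stage choice of positive probability has $\iota(a)\ne j_a$ for all $a\in I$. Each of the remaining $J-|I|$ rows, if there are any, receives its position $j_a$ with probability at most $1/(J-|I|)$. The conditional expected count is at most one, and so is its average. ∎

## 4 Type I Error of the KPT Near Ties

We use the KPT as written in Algorithms 1 and 2 of (1), with six folds, three of them for policy learning, and $S$ independent splits. Each participant receives a doubly robust score for the difference between the learned policy $\hat\pi$ and the learned arm $\hat a$. Let $\hat\psi_s$ and $\hat\sigma_s^2$ be the sample mean and variance of the $N$ scores in split $s$. The statistic is $z=\sqrt N\tilde\psi/\tilde\sigma$, where

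$$\tilde\psi=\frac1S\sum_s\hat\psi_s,\qquad\tilde\sigma^2=\frac1S\sum_s\big\{\hat\sigma_s^2+(\hat\psi_s-\tilde\psi)^2\big\}.$$

Let $\hat\pi$ choose the larger training mean in each subgroup, and let $\hat a$ choose the larger pooled training mean. The outcome model uses sample means for each subgroup and arm, and the propensities are known.

**Proposition 3.** *Let $d=J=2$, and let each participant belong to subgroup 2 with probability $\delta_N=N^{-3/4}$. Assign arms by a fair coin and add standard normal noise to the means*

$$r(1,1)=r(2,1)=0,\qquad r(1,2)=-1/N,\qquad r(2,2)=-1.$$

*Arm 1 is strictly best for everyone. Nevertheless, for every fixed $S$ and every fixed critical value $q$,*

$$\liminf_{N\to\infty}P(z>q)\ge\frac S{S+1}.$$

*Proof.* In a training set, let $G$ be the mean of arm 1 minus the mean of arm 2 within subgroup 1. Then $\sqrt NG$ has a centered, nondegenerate normal limit. The pooled difference is $G+O_P(\delta_N)=G+o_P(N^{-1/2})$. Thus, with probability tending to one, $\hat\pi(1)=\hat a$ in all $6S$ training sets. Since $N\delta_N\to\infty$, we also have $\hat\pi(2)=1$ in all of them with probability tending to one, and all outcome models are consistent.

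A participant's score is zero whenever $\hat\pi(x)=\hat a$. A fold with $\hat a=1$ therefore contributes only zeros. In a fold with $\hat a=2$, only subgroup 2 contributes. Given the other folds, its scores have mean one and second moment $O_P(1)$. Their sum is $(1+o_P(1))N\delta_N/6$, and their sum of squares is $O_P(N\delta_N)$.

The quantity $\tilde\sigma^2$ is at most the average squared score, so $\tilde\sigma^2=O_P(\delta_N)$. If any fold has $\hat a=2$, then $\tilde\psi\ge(1+o_P(1))\delta_N/(6S)$. On that event $z\to\infty$ in probability, because $\sqrt{N\delta_N}\to\infty$.

It remains to bound the probability that every fold has $\hat a=1$. Take one training set from each split. Any two of them share a fraction $1/2+o_P(1)$ of their observations, so their standardized differences $G$ are jointly asymptotically normal with correlation $1/2$. The limit can be written as $(\xi_s-\xi_0)/\sqrt2$ for $s=1,\dots,S$, with $\xi_0,\dots,\xi_S$ independent standard normals. All $S$ differences are positive exactly when $\xi_0$ is the smallest, which has probability $1/(S+1)$. ∎

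The populations in Proposition 3 change with $N$, so the result does not contradict a guarantee for a fixed population. It shows that a learned policy can convincingly beat a wrongly learned single intervention even when personalization has no benefit. The critical value in Theorem 1 allows for this, because its supremum ranges over every null configuration.
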